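# How Wide Is a Bellman Cone? An Identification Threshold for Conformal IRL with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal inverse reinforcement learning (IRL) calibrates a set that meets the cone of rewards explaining a new demonstrator. To contain the demonstrator's own reward, the set is enlarged by the width of that cone, and so far a bound on the width has been assumed. We determine when the cone is thin, for arbitrary finite MDPs with $d$ Gaussian features and one exactly optimal, fully observed policy. For centered features, with any covariance across state–action pairs, the answer depends on one observable number, a statistical dimension $\Delta$ of the policy. With high probability the cone has angular radius $O(\sqrt{d/\Delta})$, a rate that cannot be improved in general, and it begins to contain rewards orthogonal to the truth at $d=(1+o(1))\Delta$. The threshold carries over to calibration. For $d\ll\Delta$, a new score certifies containment at nearly the radius one would calibrate from the latent rewards themselves. For $d\gg1+\mathbb E\Delta$, no procedure can guarantee containment above $1/2+o(1)$ in an environment with fresh features, at any fixed radius below the point where the robust program degenerates. We also treat arbitrary bounded features and rewards. For every transition kernel, adding independent Gaussian noise to the features shrinks the angular radius to $O((d/|S|)^{1/4})$, with the discount, number of actions, noise level and confidence held fixed. The main proof reflects a Gaussian rotation off the walls of the cone.

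## 1 Introduction

An optimal policy determines its reward only up to a cone. The conformal IRL paper that this work starts from [CIRL] shows what this does to calibration. A conformal radius $q_\gamma$ certifies that a ball *intersects* the cone of a new demonstrator. A safe prescription needs the ball to *contain* that demonstrator's reward, and the radius then grows to $2q_\gamma+\eta$, where $\eta$ bounds the width of the cone. The robust program degenerates at radius $1$, while the only bound available without side information is $\eta=2$.

This leaves a basic question: when is the cone thin? A worst-case analysis cannot answer it, since wide cones exist. We answer it for Gaussian features, with no restriction on the dynamics (Table 1).

**Table 1:** Regimes of identification. The first three rows assume centered Gaussian features.

| Regime | Bellman cone | Containment |
|---|---|---|
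| $d\ll\Delta$ | angular radius $O(\sqrt{d/\Delta})$ (§4.2) | at nearly the oracle radius (§5.1) |
| $d\approx\Delta$ | orthogonal rewards appear (§4.2) | |
| $d\gg1+\mathbb E\Delta$ | wide | no guarantee above $\frac12+o(1)$ at radius $1-\varepsilon$ in a fresh environment (§5.2) |
| bounded features plus fixed independent noise, $d^3\ll\lvert S\rvert$ | width $\eta\to0$ (§4.3) | at radius $2q_\gamma+o(1)$, with level $\gamma-\delta$ |

**One number sets the threshold.** Before features are imposed, the rewards that explain a policy form a cone in a large ambient space. Let $\Delta$ be the mean squared distance from a Gaussian vector to that cone. Centered Gaussian features cut out a random section of it, and the whole section lies within angle $O(\sqrt{d/\Delta})$ of the truth. The bound therefore covers every IRL method that returns a nonzero reward consistent with the policy. Its constants are absolute, with no dependence on horizon, mixing or action gaps.

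**The constraints are not independent.** If each state supplied an independent comparison, this would be one-bit compressed sensing. In an MDP all Bellman inequalities share one value function, and the reward being estimated selects which inequalities are observed. We handle this with a coupling that applies to any convex cone. Rotate a Gaussian reward toward an independent one, once freely and once with reflection at the walls. The difference between the two paths is a certificate that the free path has left the cone.

**Containment follows the same threshold.** Well below it, the gap between observing policies and observing rewards disappears from the calibrated radius. Well above it, no score and no number of demonstrators can guarantee containment at a useful radius and level in a fresh environment.

## 2 Related work

The feasible cone goes back to Ng and Russell [2000]. Later work describes the ambiguity that behavior leaves [Skalse et al., 2023] and optimizes robustly over it [Lazzati and Metelli, 2025a]. Positive identification results typically use entropy-regularized experts [Cao et al., 2021, Schlaginhaufen and Kamgarpour, 2026] or designed environments [Amin and Singh, 2016]. Fatemi et al. [2026] give tight bounds for predicting decisions from independent contexts. Conformal inverse optimization assumes a bound on the diameter of the inverse-feasible set [Lin et al., 2024, Assumption 2], as does [CIRL]. Zheng et al. [2026] construct conformal sets for latent variables through a forward model. We know of no earlier bound on the cone of one deterministic policy that holds for arbitrary dynamics.

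On the geometric side, thin cells are known for independent hyperplanes [Plan and Vershynin, 2014, Dirksen and Mendelson, 2021], which corresponds to two actions and discount zero. The statistical dimension decides whether an *independent* random subspace meets a cone [Gordon, 1988, Amelunxen et al., 2014, Han and Ren, 2022], and the location of our transition is an application of that theory. The new step is to bound the width of a section that passes *through* a Gaussian point of the cone. Our coupling combines the Maurey–Pisier rotation [Pisier, 1986] with the reflected dynamics used to sample truncated Gaussians [Pakman and Paninski, 2014]. The estimator in §5.1 adapts the linear estimator of Plan et al. [2017]. Centroids of feasible reward sets also appear in Lazzati and Metelli [2025b].

## 3 Setup

Consider a finite MDP with states $S$, actions $A$, known kernel $P$, initial distribution $\rho_0$ and discount $\beta<1$. A parameter $\theta\in\mathbb R^d$, with $d\ge2$, has reward $\Phi\theta\in\mathbb R^{S\times A}$. A demonstrator reveals a deterministic policy $\pi$ that is optimal at every state, with ties broken by a fixed order on policies. The Bellman cone $K(\pi)$ is the set of parameters for which $\pi$ is optimal. We write $|\cdot|$ for the Euclidean norm and $v,h$ for independent standard Gaussian vectors.

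**Assumption 1** (Gaussian features). $\Phi=L(G_0+G)$, where $L\in\mathbb R^{|S||A|\times n}$ and $G_0\in\mathbb R^{n\times d}$ are fixed and known, and $G$ has independent standard normal entries. Latent parameters are unit vectors, drawn i.i.d. from an arbitrary population, independently of $G$.

The features are *centered* if $G_0=0$. They are then $d$ independent draws from a Gaussian process on $S\times A$ with arbitrary covariance $LL^\top$. The cosine between two parameters is the correlation of their rewards under this law, so angles here are not an artifact of coordinates.

Define the ambient cone
$$C(\pi):=\{x\in\mathbb R^n:\pi\text{ is optimal for the reward }Lx\},$$
so that $K(\pi)=\{u:(G_0+G)u\in C(\pi)\}$. It is the polyhedral cone on which $\pi$ maximizes the linear functional $\sum_sV^\pi_{Lx}(s)$. Two such cones therefore coincide or meet in a null set. Fix $\theta$ and put
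$$g:=G\theta,\qquad r:=G_0\theta .$$
Given $\pi$, the vector $g$ is a standard Gaussian conditioned on $r+g\in C(\pi)$. The quantity to be bounded is the angular radius
$$\alpha^\star:=\max\{\angle(u,\theta):u\in K(\pi),\ |u|=1\}.$$

Containment is measured, following [CIRL], in the span seminorm $\|u\|_D$: the best policy value under $u$ minus the worst. By default it is taken in the demonstrated MDP. More generally, the deployment MDP may have any fixed dynamics and features $L'(G_0+G)$. We call it *fresh* if $L'L^\top=0$, so that its features are independent of $\Phi$. In every case $\|u\|_D=p((G_0+G)u)$ for a fixed seminorm $p$, which we assume is nonzero.

Write $u^\circ=u/\|u\|_D$, with $u^\circ=0$ if $\|u\|_D=0$. The triangle inequality gives
$$\|u^\circ-\theta^\circ\|_D\le 2\|u-\theta\|_D/\|\theta\|_D. \tag{1}$$
The width $\eta(\pi)$ is the $\|\cdot\|_D$-diameter of $\{u\in K(\pi):\|u\|_D=1\}$.

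## 4 The width of a Bellman cone

### 4.1 How much a policy reveals

We exclude the trivial case $C(\pi)=\mathbb R^n$ and define
$$m(\pi):=\mathbb E[g\mid\pi],\qquad \kappa(\pi):=|m(\pi)|^2,\qquad \Delta(\pi):=\mathbb E_v\operatorname{dist}(v,C(\pi))^2 .$$
Thus $\mathbb E\kappa$ is the total variance of $g$ explained by the policy, and $\Delta$ is the statistical dimension of the dual cone. For centered features, none of these depends on $\theta$ or $d$, so they are observable. One estimates $\Delta(\pi)$ by averaging the values of quadratic programs.

**Proposition 1** (Size of $\kappa$). Under Assumption 1:

(a) For centered features, $\Delta(\pi)/2\le\kappa(\pi)\le4\Delta(\pi)$.

(b) $\mathbb E\kappa(\pi)\le2|S|\log|A|$.

(c) Let $L=\sigma I$ with $\sigma>0$, let $|A|\ge2$, and let $\|r\|_\infty\le b$. For every kernel $P$, with probability at least $1-\delta$,
$$\kappa(\pi)\ge\tfrac14\varphi(6H/\delta)^2\,|S|,\qquad H:=\frac1{1-\beta}\Big(b+\sqrt{\tfrac{2\log(2|A|)}{1-\beta}}\Big),$$
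where $\varphi$ is the standard normal density.

With independent entries, and with $\beta$, $|A|$ and $b$ fixed, $\kappa$ is therefore of order $|S|$ whatever the dynamics.

### 4.2 The threshold

**Theorem 1** (Identification threshold). Let Assumption 1 hold with centered features. Fix $\theta$, a policy $\pi$ of positive probability, and $t\ge1$. Conditionally on observing $\pi$, each of the following holds with probability at least $1-8e^{-t^2/2}$.

(a) The angular radius satisfies
$$\min\{1,\tan(\alpha^\star/2)\}\le\frac{2\sqrt d+6t}{\sqrt{\kappa(\pi)}}.$$

(b) If $\sqrt d<\sqrt{\Delta}-4t$, then $\alpha^\star$ is acute and $\cot\alpha^\star\ge(\sqrt\Delta-\sqrt d-4t)/(2\sqrt\Delta)$.

(c) If $\sqrt d\ge\sqrt{\Delta}+4t$, then $K(\pi)$ contains a unit vector orthogonal to $\theta$.

Since $\alpha^\star\le4\min\{1,\tan(\alpha^\star/2)\}$, part (a) and Proposition 1 give $\alpha^\star=O(\sqrt{(d+t^2)/\Delta})$.

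The idea behind (a) is as follows. A parameter at angle $\alpha$ from $\theta$ produces the ambient reward $z=g\cos\alpha+v\sin\alpha$. Run the same rotation with reflection at the walls of $C(\pi)$, and call the result $x$. Reflection preserves the conditioned Gaussian law, so $x$ has mean $m$, while $z$ has mean $m\cos\alpha$. The difference $Y=x-z$ thus has length at least about $(1-\cos\alpha)\sqrt\kappa$.

The walls push inward, so $Y$ lies in the dual cone. They pass through the origin, so $|x|=|z|$. Together these facts put $z$ at distance at least $|Y|/2$ from the cone. Gordon's inequality shows that searching over all parameters at angle $\alpha$ recovers only about $\sqrt d\sin\alpha$ of this distance. Comparing the two quantities gives (a).

The rate is attained already by a single choice from a menu.

**Proposition 2** (Sharpness). Take one state, $k\ge2$ actions, $L=I$ and $G_0=0$. With probability at least $1-2^{-k}-2^{-(d-1)/2}-2e^{-t^2/2}$,
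$$\alpha^\star\ge\arctan\frac{\sqrt{d-2}-t}{\sqrt\kappa+t}.$$

Here $\kappa\to\infty$ with $k$. In the range $1\ll d\ll\kappa$, Theorem 1(a) is therefore tight up to a factor $4+o(1)$.

### 4.3 Perturbing arbitrary features

The coupling also applies to a shifted cone, which lets the features have an arbitrary mean.

**Theorem 2** (Non-centered features). Under Assumption 1, for every $\theta$, $t\ge1$ and $\delta>0$, with probability at least $1-\delta-8e^{-t^2/2}$,
$$\min\{1,\tan(\alpha^\star/2)\}\le\frac{2\sqrt d+6t+10\sqrt{\|G_0\|_F/\delta}}{\sqrt{\kappa(\pi)}}.$$

**Corollary 1** (Every kernel, every bounded feature map). Let $|A|\ge2$ and $\Phi=\Phi_0+\sigma G$ with $\sigma>0$. Suppose the entries of $\Phi_0$ and of $\Phi_0\theta$ lie in $[-1,1]$, and take the span in the demonstrated MDP. With probability at least $1-\delta$,
$$\alpha^\star\le c\,(d/|S|)^{1/4},\qquad \eta(\pi)\le c\,(d^3/|S|)^{1/4},$$
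where $c$ depends only on $\beta$, $|A|$, $\sigma$ and $\delta$.

On the intersection event, the latent reward is within $2q_\gamma+\eta(\pi_{\rm new})$ of the center [CIRL, proof of Theorem 1]. So for any population supported on such $\theta$, the linear program of [CIRL] certifies containment with probability at least $\gamma-\delta$ at radius $2q_\gamma+c(d^3/|S|)^{1/4}$. No further environments or queries are needed.

## 5 From width to containment

Throughout this section the features are centered.

### 5.1 Below the threshold

Passing from angle to span over the entire cone cost a factor $\sqrt d$ in Corollary 1. Containment does not need the entire cone. It needs one estimate of the latent reward with a known error distribution. We use
$$\tilde\theta(\pi):=G^\top m(\pi)/\kappa(\pi).$$
This is computable from $\Phi$, because $m(\pi)$ lies in the range of $L^\top$. Its scaled error is
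$$T:=\sqrt{\kappa(\pi)/d}\;\|\tilde\theta(\pi)^\circ-\theta^\circ\|_D .$$
The variable $T$ depends only on $(G\theta,GG^\top)$. Its law is therefore the same for every unit $\theta$, and can be simulated. Let $c_\delta$ be its $(1-\delta)$-quantile.

Given any center $\bar\theta$ fitted from the features and a training split, define the score
$$s(\pi):=\|\tilde\theta(\pi)^\circ-\bar\theta^\circ\|_D+c_\delta\sqrt{d/\kappa(\pi)}.$$
The conformal quantile of $N$ numbers at level $\gamma$ is the $\lceil\gamma(N+1)\rceil$-th smallest, or $+\infty$ if that index exceeds $N$. Let $R$ be the conformal quantile of the $N$ calibration scores at level $\gamma+\delta$. Let $R^{\rm or}_{\gamma}$ be the level-$\gamma$ conformal quantile of the unobserved distances $\|\theta_k^\circ-\bar\theta^\circ\|_D$, which is the radius an oracle would use.

**Theorem 3** (Containment at nearly the oracle radius). Let Assumption 1 hold with centered features, and let $\gamma,\delta>0$ with $\gamma+2\delta<1$. Then $c_\delta\le48\delta^{-2}$, and for every population
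$$\Pr\big[\|\theta_{\rm new}^\circ-\bar\theta^\circ\|_D\le R\big]\ge\gamma .$$
If moreover $\Pr[\kappa(\pi)<\kappa_0]\le\delta^2$, then with probability at least $1-2\delta$,
$$R\le R^{\rm or}_{\gamma+2\delta}+96\,\delta^{-4}\sqrt{d/\kappa_0}.$$

The factor $2$ and the assumed $\eta$ of [CIRL] are both gone. The reference-relative robust policy at radius $R$ is at least as good as the reference for every reward in the ball. It is therefore at least as good for a new demonstrator with probability at least $\gamma$.

### 5.2 Above the threshold

For the converse, let the whole population share one parameter. Every demonstrator then reveals the same policy, so the sample size is irrelevant.

**Theorem 4** (No containment above the threshold). Let Assumption 1 hold with centered features and a fresh deployment MDP, and let the shared parameter $\theta$ be uniform on the sphere. For every center $c\in\mathbb R^d$ computed from $\pi$ and the two feature matrices, and every $\varepsilon\in(0,1)$,
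$$\Pr\big[\|\theta^\circ-c\|_D\le1-\varepsilon\big]\le\frac12+16\Big(\frac{1+\mathbb E\Delta(\pi)}{\varepsilon^2d}\Big)^{1/3}.$$

By averaging, every procedure obeys this bound on some fixed population. The radius $1$ is where the robust program of [CIRL, Proposition 4] degenerates. By contrast, for the same populations with $d\ll\Delta$, the center $\tilde\theta$ and Theorem 3 give a vanishing radius.

**What these results do not show.** All probabilities include the draw of the features, so a population chosen after seeing them is not covered. Theorem 4 concerns a fresh environment; in the demonstrated one, a cone can be wide in angle and still thin in span. The constant in Corollary 1 is exponential in a polynomial of $1/(1-\beta)$, $1/\sigma$ and $1/\delta$, and we do not claim that its exponents are optimal. The explicit bounds are uninformative at the small sizes used in the experiments of [CIRL].

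## 6 Discussion

For centered Gaussian features, whether one policy identifies a reward is decided by comparing $d$ with $\Delta$. The same comparison decides whether conformal containment transfers to a new environment.

This qualifies the view that wide inverse-feasible sets are peculiar to IRL. A single choice among $k$ options has $\mathbb E\kappa\le2\log k$, whereas a policy under independent features has $\kappa$ of order $|S|$. Theorems 1 and 2 use only that the cones $C(\pi)$ partition the ambient space. They apply equally to shortest paths, knapsacks and any other linear objective over finitely many decisions.

The main restrictions are Gaussian features, exact optimality and full observation of the policy. Finite trajectories in a stochastic MDP would need a new argument, because the rewards consistent with them need not form a convex set.

## A Deferred constructions

For a closed convex cone $C$, write $C^*=\{y:\langle y,x\rangle\ge0\ \forall x\in C\}$ and $\Delta(C)=\mathbb E\operatorname{dist}(v,C)^2$. Recall that
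$$\operatorname{dist}(z,C)=\max\{-\langle y,z\rangle:y\in C^*,\ |y|\le1\}.$$

### A.1 Known tools

**(F1) Concentration.** For Lipschitz $f$, $\operatorname{Var}f(v)\le\mathbb E|\nabla f(v)|^2$. If $f$ is 1-Lipschitz, each one-sided deviation of $f(v)$ by $t$ from its mean has probability at most $e^{-t^2/2}$.

**(F2) Contraction** [Caffarelli, 2000]. A standard Gaussian conditioned on a convex set with nonempty interior has the law of $\Psi(v)$, where $\Psi$ is a 1-Lipschitz gradient of a convex function. Its 1-Lipschitz functions therefore have variance at most $1$ and the tails in (F1).

**(F3) Gordon's comparison** [Gordon, 1988; in this form Thrampoulidis et al., 2015]. Let $w$ and $y$ range over compact sets of unit vectors, let $\psi$ be continuous, and let $G'$ be a standard Gaussian matrix. Then
$$\Pr\big[\min_w\max_y\ \langle y,G'w\rangle+\psi(w,y)\le0\big]\le2\Pr\big[\min_w\max_y\ \langle y,v\rangle+\langle h,w\rangle+\psi(w,y)\le0\big].$$

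**(F4) Gaussian images.** If $C\subset\mathbb R^n$ is a polyhedral cone with nonempty interior and $G'$ is an $n\times k$ standard Gaussian matrix, then $\mathbb E\,\Delta(\{w:G'w\in C\})\le\Delta(C)$. Equivalently, the expected statistical dimension of $G'^\top C^*$ is at most that of $C^*$. This follows from Götze et al. [2019, Theorems 3.1 and 3.5] and the conic Crofton formula; see also Amelunxen et al. [2020].

**(F5) Small balls.** Let $p$ be a nonzero seminorm and $\omega^2:=\mathbb Ep(v)^2$. Then $\Pr[p(r+v)\le x\omega]\le2x$ for all $r$ and all $x>0$.

To see this, take $r=0$ by Anderson [1955], and assume $x\le1/2$. Let $Z$ be standard normal, and choose $a$ with $\Pr[p(v)\le x\omega]=\Pr[|Z|\le a]$. The S-inequality [Latała and Oleszkiewicz, 1999] gives $\Pr[p(v)>\lambda x\omega]\le\Pr[|Z|>\lambda a]$ for $\lambda\ge1$. Integrating yields $x^{-2}\le1+a^{-2}$. Hence $a\le2x$, and $\Pr[|Z|\le a]\le a$.

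### A.2 The reflection coupling

**Lemma 1** (Reflection). Let $C\subset\mathbb R^n$ be a closed convex cone with nonempty interior, let $r\in\mathbb R^n$, and let $\nu$ be the standard Gaussian conditioned on $C-r$. There are independent $g\sim\nu$ and $v\sim N(0,I)$, and a continuous process $x(\tau)$ on $0\le\tau\le\pi/2$, with the following properties. Put
$$z(\tau)=g\cos\tau+v\sin\tau,\qquad Y(\tau)=x(\tau)-z(\tau).$$

(i) $x(\tau)\sim\nu$, and $\mathbb E\psi\big((x(\tau)-g)/\tau\big)\le\mathbb E\psi(v)$ for every convex $\psi:\mathbb R^n\to[0,\infty)$ and $\tau>0$.

(ii) $Y(\tau)\in C^*$.

(iii) $\displaystyle-\langle Y(\tau),z(\tau)+r\rangle=\tfrac12|Y(\tau)|^2-\tfrac32\int_0^\tau\sin\big(2(\tau-\tau')\big)\langle r,Y(\tau')\rangle\,d\tau'$.

*Proof.* We use soft walls and pass to a limit. For $\lambda>0$ let $U(x)=\frac\lambda2\operatorname{dist}(x+r,C)^2$. Its gradient is Lipschitz, and Moreau's decomposition gives
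$$-\nabla U(x)\in C^*,\qquad\langle x+r,\nabla U(x)\rangle=2U(x).$$
Let $\nu_\lambda$ have density proportional to $e^{-|x|^2/2-U(x)}$. Draw $(g,v)\sim\nu_\lambda\otimes N(0,I)$ and solve
$$\ddot x=-x-\nabla U(x),\qquad x(0)=g,\quad\dot x(0)=v.$$

*Stationarity.* The flow preserves Lebesgue measure and the energy $|x|^2+|\dot x|^2+2U(x)$. Hence $(x(\tau),\dot x(\tau))\sim\nu_\lambda\otimes N(0,I)$ for every $\tau$. Jensen's inequality applied to $\frac1\tau\int_0^\tau\dot x$ gives (i), with $\nu_\lambda$ in place of $\nu$.

*Direction.* We have $\ddot Y+Y=-\nabla U(x)$ with zero initial data. Therefore
$$Y(\tau)=-\int_0^\tau\sin(\tau-\tau')\,\nabla U(x(\tau'))\,d\tau'\in C^*.$$

*Length.* By conservation of energy,
$$\begin{aligned}\tfrac12\tfrac{d^2}{d\tau^2}|x+r|^2&=|\dot x|^2-\langle x+r,x\rangle-2U(x)\\&=|g|^2+|v|^2+2|r|^2-2|x+r|^2+3\langle r,x\rangle+2U(g)-4U(x).\end{aligned}$$
The same identity holds for $z$ without the $U$ terms. So $W=|x+r|^2-|z+r|^2$ has zero initial data and satisfies
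$$\ddot W+4W=6\langle r,Y\rangle+4U(g)-8U(x).$$
It follows that $W(\tau)=3\int_0^\tau\sin(2(\tau-\tau'))\langle r,Y(\tau')\rangle\,d\tau'$, up to an error bounded for all $\tau$ by $\int_0^{\pi/2}(2U(g)+4U(x))$. Since $W=2\langle Y,z+r\rangle+|Y|^2$, this is (iii) up to half that error.

*The limit.* As $\lambda\to\infty$, $\nu_\lambda\to\nu$ in total variation. Also $\mathbb E_{\nu_\lambda}U\to0$, by dominated convergence applied to $Ue^{-U}$. By stationarity the error therefore tends to $0$ in $L^1$. The bound $\mathbb E|x(\tau)-x(\tau')|^2\le n|\tau-\tau'|^2$ makes the laws of $(g,v,x(\cdot))$ tight, by Kolmogorov's criterion. Take a weak limit point. Property (i) passes to it by Fatou's lemma, (ii) because it is a closed condition, and (iii) by the continuous mapping theorem. ∎

**Lemma 2** (The displacement is long). In Lemma 1, let $m\ne0$ be the mean of $\nu$ and let $0<\alpha\le\pi/2$. For $t>0$, with probability at least $1-3e^{-t^2/2}$,
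$$|Y(\alpha)|>\sin\alpha\,\big(|m|\tan(\alpha/2)-4t\big).$$

*Proof.* Let $e=m/|m|$ and write
$$Y(\alpha)=(x(\alpha)-g)+(1-\cos\alpha)g-v\sin\alpha. \tag{2}$$
Each of the inequalities
$$\langle e,x(\alpha)-g\rangle\ge-\alpha t,\qquad\langle e,g\rangle\ge|m|-t,\qquad\langle e,v\rangle\le t$$
fails with probability at most $e^{-t^2/2}$. The first follows from (i) with exponential $\psi$, and the second from (F2). Finally, $1-\cos\alpha=\sin\alpha\tan(\alpha/2)\le\sin\alpha$ and $\alpha<2\sin\alpha$. ∎

**Lemma 3** (Centroid and distance). In Lemma 1 take $r=0$, and let $m$ be the mean of $\nu$. The map $\Psi$ of (F2) satisfies
$$\Delta(C)\le\mathbb E|\Psi(h)-h|^2\le2|m|^2\le8\Delta(C).$$

*Proof.* The first inequality holds because $\Psi(h)\in C$.

Conditioning on a cone does not change the law of the norm, so $\mathbb E|\Psi(h)|^2=n$. Since $0\preceq D\Psi\preceq I$, Gaussian integration by parts and (F1) give
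$$\mathbb E\langle\Psi(h),h\rangle=\mathbb E\operatorname{tr}D\Psi\ge\mathbb E\|D\Psi\|_F^2\ge\operatorname{tr}\operatorname{Cov}\Psi(h)=n-|m|^2.$$
This proves the second inequality.

For the third, take $\tau=\pi/2$ in Lemma 1, so that $z=v$ and $\mathbb EY=m$. By (ii) and (iii),
$$|Y|\operatorname{dist}(v,C)\ge-\langle Y,v\rangle=|Y|^2/2.$$
Hence $|m|\le\mathbb E|Y|\le2\sqrt{\Delta(C)}$. ∎

## B Proofs

Throughout, $G'$ is the restriction of $G$ to $\theta^\perp$. It is a standard Gaussian matrix independent of $g$, and hence of $\pi$. We write $C=C(\pi)$.

### B.1 Proof of Proposition 1

(a) This is Lemma 3.

(b) By Jensen's inequality,
$$e^{|m|^2}\le\mathbb E[e^{\langle m,g\rangle}\mid\pi]\le e^{|m|^2/2}/\Pr[\pi].$$
So $\kappa(\pi)\le2\log(1/\Pr[\pi])$, and the entropy of $\pi$ is at most $|S|\log|A|$.

(c) Rescale so that the reward is $r+g$, and let $V$ be its optimal value function.

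*Values are bounded in expectation.* For every time and every state–action pair, draw a successor from $P$, independently of $g$. Given these draws, the set $\mathcal R_k(s)$ of pairs reachable at time $k$ from $s$ has at most $|A|^{k+1}$ elements. Let
$$X(s):=\sum_{k\ge0}\beta^k\,\mathbb E\Big[\max_{i\in\mathcal R_k(s)}|r_i+g_i|\ \Big|\ g\Big].$$
Both $|V(s)|$ and $|\beta P(s,a,\cdot)V|$ are at most $X(s)$, for every $a$. The Gaussian maximal inequality and Jensen's inequality give
$$\mathbb EX(s)\le\sum_{k\ge0}\beta^k\Big(b+\sqrt{2(k+1)\log(2|A|)}\Big)\le H.$$

*Each rejected action shifts the mean.* The policy $\pi$ is optimal exactly when, for all $s$ and all $a\ne\pi(s)$,
$$g_{sa}\le b_{sa}:=V^\pi(s)-\beta P(s,a,\cdot)V^\pi-r_{sa}.$$
The right side depends only on the on-policy coordinates of $g$. Given $\pi$ and those coordinates, $g_{sa}$ is a standard normal truncated above at $b_{sa}$. Its mean is at most $-\varphi(b_{sa})$.

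Choose one action $a(s)\ne\pi(s)$ at each state. Let $B=|b_{s,a(s)}|$ for an independent uniform state $s$, so that $\mathbb EB\le2H+b\le3H$. By Cauchy–Schwarz and Markov's inequality,
$$\sqrt{\kappa/|S|}\ge\frac1{|S|}\sum_s|m_{s,a(s)}|\ge\mathbb E[\varphi(B)\mid\pi]\ge\tfrac12\varphi\big(2\,\mathbb E[B\mid\pi]\big).$$
Finally, $\mathbb E[B\mid\pi]\le3H/\delta$ with probability at least $1-\delta$. ∎

### B.2 Proofs of Theorems 1 and 2

**Reduction.** Condition on $\pi$ and fix $0<\alpha\le\pi/2$. For a unit vector $w\perp\theta$, put $u_w=\theta\cos\alpha+w\sin\alpha$. Almost surely $\theta$ is interior to the convex cone $K(\pi)$. Hence $\alpha^\star\ge\alpha$ implies that some $u_w$ lies in $K(\pi)$, that is,
$$G_0u_w+g\cos\alpha+G'w\sin\alpha\in C.$$
Every $y\in C^*$ has nonnegative inner product with this vector. Apply (F3) conditionally on $g$, and use $\langle h,w\rangle\ge-|h|$. With $h$ a standard Gaussian in $\theta^\perp$, this gives
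$$\Pr[\alpha^\star\ge\alpha\mid\pi]\le2\Pr\Big[\min_w\max_{y\in C^*,|y|=1}-\langle y,z(\alpha)+G_0u_w\rangle\le|h|\sin\alpha\Big]. \tag{3}$$

Realize $(g,v)$ as in Lemma 1, independently of $h$, and let $Y=Y(\alpha)$. We have $G_0u_w=r+G_0(u_w-\theta)$ with $|u_w-\theta|\le\alpha$, and $|\langle r,y\rangle|\le|G_0^\top y|$ for every $y$. So (iii) gives, for every $w$,
$$-\langle Y,z(\alpha)+G_0u_w\rangle\ge\tfrac12|Y|^2-Z,\qquad Z:=\alpha|G_0^\top Y|+\tfrac32\int_0^\alpha|G_0^\top Y(\tau)|\,d\tau .$$
By (ii), $y=Y/|Y|$ is admissible in (3) when $Y\ne0$. The event below holds trivially when $Y=0$. Therefore
$$\Pr[\alpha^\star\ge\alpha\mid\pi]\le2\Pr\Big[|Y|\big(\tfrac12|Y|-|h|\sin\alpha\big)\le Z\Big]. \tag{4}$$

Let $a\ge0$ and choose $\alpha$ by
$$\tan(\alpha/2)=(2\sqrt d+6t+2a)/\sqrt\kappa.$$
If the right side is at least $1$, the bounds to be proved are trivial for this $\pi$. Otherwise, Lemma 2 and (F1) show that, outside probability $4e^{-t^2/2}$,
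$$|Y|>2(\sqrt d+t+a)\sin\alpha\qquad\text{and}\qquad|h|\le\sqrt d+t.$$
The left side of the event in (4) then exceeds $2a^2\sin^2\alpha$. Thus
$$\Pr[\alpha^\star\ge\alpha\mid\pi]\le8e^{-t^2/2}+2\Pr[Z>2a^2\sin^2\alpha]. \tag{5}$$

**Theorem 1(a).** Here $Z=0$. Take $a=0$ in (5).

**Theorem 2.** We may assume $G_0\ne0$. By (2) and Lemma 1(i),
$$\mathbb E|G_0^\top Y(\tau)|\le\tau f(\pi),\qquad f(\pi):=2\|G_0\|_F+\mathbb E\big[|G_0^\top g|\ \big|\ \pi\big].$$
Hence $\mathbb EZ\le\frac74\alpha^2f(\pi)\le7f(\pi)\sin^2\alpha$, and the last term of (5) is at most $7f(\pi)/a^2$. Unconditionally $g$ is standard Gaussian, so $\mathbb Ef(\pi)\le3\|G_0\|_F$. Take $a=5\sqrt{\|G_0\|_F/\delta}$ and average over $\pi$.

**Theorem 1(b).** Choose $\alpha$ with $\cot\alpha=(\sqrt\Delta-\sqrt d-4t)/(2\sqrt\Delta)$, which lies in $(0,\frac12)$. In (3), use the unit vector $y\in C^*$ that maximizes $-\langle y,v\rangle$. It is independent of $g$. By (F1), (F2) and Lemma 3, outside probability $3e^{-t^2/2}$,
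$$-\langle y,v\rangle=\operatorname{dist}(v,C)\ge\sqrt\Delta-1-t,\qquad\langle y,g\rangle\le2\sqrt\Delta+t,\qquad|h|\le\sqrt d+t.$$
On this event
$$-\langle y,z(\alpha)\rangle/\sin\alpha\ge\sqrt d+\tfrac52t-1>|h|.$$
So (3) gives $\Pr[\alpha^\star\ge\alpha\mid\pi]\le6e^{-t^2/2}$.

**Theorem 1(c).** Apply (F3) with the roles of $y$ and $w$ exchanged. The probability that $G'^\top y=0$ for some unit $y\in C^*$ is at most $2\Pr[|h|\le\operatorname{dist}(v,C)]$. Outside probability $2e^{-t^2/2}$,
$$|h|\ge\sqrt{d-2}-t>\sqrt\Delta+t\ge\operatorname{dist}(v,C).$$
So with probability at least $1-4e^{-t^2/2}$, the kernel of $G'^\top$ meets $C^*$ only at $0$.

The cone $C^*$ contains no line, because $C$ has nonempty interior. On this event $G'^\top C^*$ therefore contains no line either, and is a proper convex cone in $\theta^\perp$. Its dual cone is $K(\pi)\cap\theta^\perp$, which is consequently nonzero. ∎

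### B.3 Proof of Proposition 2

Let $j$ be the chosen action. Its feature vector is $\phi_j=g_j\theta+\xi$, where $g_j=\max_ig_i$ and $\xi$ is an independent standard Gaussian in $\theta^\perp$. Assume $g_j>0$, which fails with probability $2^{-k}$. The vector $u=\phi_j/|\phi_j|$ makes the angle $\arctan(|\xi|/g_j)$ with $\theta$.

Given $j$ and $\phi_j$, every other $\phi_i$ is a standard Gaussian conditioned on $g_i\le g_j$. So $\langle\phi_i,u\rangle$ is stochastically at most a standard normal. Let $Q$ be the normal tail function. Since $Q(x)e^{x^2/2}$ is decreasing,
$$\Pr[u\notin K(\pi)\mid j,\phi_j]\le kQ(|\phi_j|)\le kQ(g_j)e^{-|\xi|^2/2}.$$
The expectation of the right side is $\frac k{k+1}2^{-(d-1)/2}$.

By symmetry $\sqrt\kappa\ge m_j=\mathbb E\max_ig_i$. By (F1), outside probability $2e^{-t^2/2}$ we have $g_j\le\sqrt\kappa+t$ and $|\xi|\ge\sqrt{d-2}-t$. ∎

### B.4 Proof of Corollary 1

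Constants below depend only on $\beta$, $|A|$, $\sigma$ and $\delta$. We may assume $d\le|S|$, since otherwise both bounds are trivial. Here $G_0=\Phi_0/\sigma$, so $\|r\|_\infty\le1/\sigma$ and $\|G_0\|_F\le\sqrt{|S||A|d}/\sigma$. Proposition 1(c) and Theorem 2 give the bound on $\alpha^\star$ with probability at least $1-\delta/2$.

Let $e_1,\dots,e_d$ be the standard basis. Applying (1) to unit vectors of $K(\pi)$, and then Cauchy–Schwarz, gives
$$\eta(\pi)\le4\alpha^\star\Big(\sum_j\|e_j\|_D^2\Big)^{1/2}\Big/\|\theta\|_D .$$
Let $\omega$ be as in (F5). Then $(\mathbb E\|e_j\|_D^2)^{1/2}\le2/(1-\beta)+\omega$, and $\|\theta\|_D\ge\delta\omega/8$ outside probability $\delta/4$. Once we show $\omega\ge\sigma/2$, Markov's inequality gives $\eta(\pi)=O(\sqrt d\,\alpha^\star)$ with probability at least $1-\delta/2$.

Take policies $\pi_0,\pi_1$ that differ at every state. Under the reward $\sigma v$, let
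$$D_s=Q^{\pi_0}(s,\pi_1(s))-V^{\pi_0}(s).$$
This is $\sigma v_{s,\pi_1(s)}$ plus an independent centered Gaussian, so $\mathbb E|D_s|\ge\sigma/2$. Consider two policies that deviate from $\pi_0$ to $\pi_1$ only at the first step, one when $D_s>0$ and the other when $D_s<0$. Their values differ by $\sum_s\rho_0(s)|D_s|$, which is therefore at most $p(v)$. Hence $\omega\ge\sigma/2$. ∎

### B.5 Proof of Theorem 3

**The quantile $c_\delta$.** Condition on $\pi$, and put $e=m/\sqrt\kappa$ and $\xi=G'^\top e$. Since $GG^\top=gg^\top+G'G'^\top$,
$$\sqrt\kappa\,(G\tilde\theta-g)=\big(\langle e,g\rangle-\sqrt\kappa\big)g+|\xi|^2e+(I-ee^\top)G'\xi .$$
Let $\omega_\pi^2=\mathbb E[p(g)^2\mid\pi]$. We bound the conditional expectation of $p$ on each term.

- The first is at most $\omega_\pi$, by Cauchy–Schwarz and (F2).
- The second is at most $d\,p(m)/\sqrt\kappa\le d\,\omega_\pi/\sqrt\kappa$.
- Given $\xi$, the third term has the law of $|\xi|(I-ee^\top)v$. By Jensen's inequality it contributes at most $\sqrt d\,\omega$.

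When $\kappa\ge d$, it follows that
$$\mathbb E\big[\|\tilde\theta-\theta\|_D\ \big|\ \pi\big]\le\sqrt{d/\kappa}\,(2\omega_\pi+\omega).$$
Since $\mathbb E\omega_\pi\le\omega$, the variable $\mathbf 1\{\kappa\ge d\}\sqrt{\kappa/d}\,\|\tilde\theta-\theta\|_D$ has mean at most $3\omega$. It exceeds $6\omega/\delta$ with probability at most $\delta/2$. By (F5), $\|\theta\|_D\le\delta\omega/4$ with probability at most $\delta/2$.

Outside these two events, (1) gives $T\le48\delta^{-2}$ when $\kappa\ge d$. When $\kappa<d$, we have $T\le2$.

**Coverage.** Given $G$ and the training split, the calibration scores and the new score are i.i.d. So $\Pr[s(\pi_{\rm new})\le R]\ge\gamma+\delta$. With probability at least $1-\delta$ we have $T_{\rm new}\le c_\delta$, and then $\|\theta^\circ_{\rm new}-\bar\theta^\circ\|_D\le s(\pi_{\rm new})$. A union bound gives the claim.

**Radius.** Call calibration point $k$ bad if $\kappa(\pi_k)<\kappa_0$ or $T_k>48\delta^{-4}$. Each point is bad with probability at most $2\delta^2$. By Markov's inequality, with probability at least $1-2\delta$ at most $\lfloor\delta N\rfloor$ points are bad. Every other point satisfies
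$$s(\pi_k)\le\|\theta_k^\circ-\bar\theta^\circ\|_D+96\,\delta^{-4}\sqrt{d/\kappa_0}.$$
If $R^{\rm or}_{\gamma+2\delta}=\infty$ there is nothing to prove. Otherwise, among the $\lceil(\gamma+2\delta)(N+1)\rceil$ points with the smallest latent distances, at least $\lceil(\gamma+\delta)(N+1)\rceil$ are not bad. The bound on $R$ follows. ∎

### B.6 Proof of Theorem 4

**The parameter is close to a vector independent of the data.** Write $\theta=\xi/|\xi|$ with $\xi\sim N(0,I_d)$. Given $(\Phi,\pi)$, the vector $\xi$ is a standard Gaussian conditioned on $K=K(\pi)$. Apply Lemma 3 to $K$. It yields a standard Gaussian $h$, independent of $(\Phi,\pi)$, with
$$\mathbb E|\xi-h|^2\le8\,\mathbb E\Delta(K).$$
The construction does not use the deployment features, so they are independent of $(\Phi,\xi,h)$.

Since $K\supset K\cap\theta^\perp$, we have $\Delta(K)\le1+\Delta(K\cap\theta^\perp)$, where the last term is computed inside $\theta^\perp$. That section equals $\{w:G'w\in C(\pi)\}$, so (F4) gives $\mathbb E\Delta(K)\le1+\mathbb E\Delta(\pi)$. Also $\mathbb E(|\xi|-\sqrt d)^2\le2$. With $\zeta=h/\sqrt d$, we obtain
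$$\mathbb E|\theta-\zeta|^2\le a:=18\,(1+\mathbb E\Delta(\pi))/d .$$

**The two are close in span.** By independence of the deployment features, $\mathbb E\|\theta-\zeta\|_D^2\le a\omega^2$. Let $x=(a/\varepsilon^2)^{1/3}$. By (F5) and Markov's inequality,
$$\Pr[\|\theta\|_D\le x\omega]\le2x,\qquad\Pr[\|\theta-\zeta\|_D\ge\varepsilon x\omega/2]\le4x .$$
Outside these events, (1) gives $\|\theta^\circ-\zeta^\circ\|_D<\varepsilon$. Then $\|\theta^\circ-c\|_D\le1-\varepsilon$ implies $\|\zeta^\circ-c\|_D<1$.

**Symmetry.** The vector $\zeta$ is symmetric, and it is independent of $\pi$ and both feature matrices jointly. The events $\|\zeta^\circ-c\|_D<1$ and $\|-\zeta^\circ-c\|_D<1$ are therefore equally likely. They are disjoint, because $\|\zeta^\circ\|_D=1$ almost surely. So the probability in the theorem is at most $\frac12+6x$, and $6\cdot18^{1/3}<16$. ∎
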